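# Generative Relabeling Makes Mixup Learn Maximum-Margin ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

GenLabel (Sohn et al., 2022) labels mixup samples with the posterior of class-conditional generative models. It aims at maximum-margin, adversarially robust classifiers, but its margin analysis covers only linear models on toy datasets. We prove a maximum-margin guarantee for two-layer ReLU networks on $n$ nearly orthogonal unit vectors, a standard setting in which gradient training is known to be non-robust. There, mixup has input-space margin $O(n^{-1/2})$, however it labels the mixtures of different classes. With GenLabel, and with bandwidth and weight decay in explicit ranges, the same gradient descent reaches margin $1/\sqrt2-o(1)$ in polynomially many steps and keeps it forever. This is asymptotically the largest margin of any classifier. On orthonormal data, we also show that every minimum-norm network fitting distance-based generative labels has exactly the maximum margin. In both results, the gain comes from relabeling mixtures of two samples of the *same* class.

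## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of samples and of their labels. Sohn et al. (2022) observed that these labels can reduce the margin. They proposed GenLabel, which fits a density to each class and labels a mixed point by the resulting posterior. On two planar toy datasets, they found that a linear model trained with GenLabel recovers the maximum margin, while vanilla training and mixup do not.

For neural networks, their guarantee compares second-order Taylor approximations of the mixup, GenLabel and adversarial losses. It does not bound the margin of a trained network. This leaves open the question behind the method: *can relabeling alone make a ReLU network robust when ordinary training does not?*

### 1.1 Main contributions

We answer this question positively for nearly orthogonal data, where Vardi et al. (2022) proved that gradient flow finds non-robust networks although robust ones exist. The table summarizes the margins we obtain.

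| Training scheme | Gradient descent | Global optimum, orthonormal data |
|---|---|---|
| Vanilla, or mixup with linear or logistic labels | $O(n^{-1/2})$ (Theorem 1) | $\le\sqrt{2/n}$ (Theorem 2) |
| Mixup with GenLabel | $1/\sqrt2-o(1)$ (Theorem 3) | $1/\sqrt2$ (Theorem 4) |
| Upper bound for every classifier | $1/\sqrt2+o(1)$ | $1/\sqrt2$ |

Our main result is Theorem 3. It treats discrete gradient descent on the exact loss, at finite width and from Gaussian initialization. Theorems 1 and 3 use the same architecture, inputs and optimizer. Only the labels differ, and the margin improves by a factor of order $\sqrt n$.

The results also identify a new cause of mixup's failure. Mixup gives full confidence to the midpoint of two samples of one class, even if that midpoint is far from all the data. This rewards neurons that average the class. A generative model lowers the confidence there, which makes the neurons spread over many directions.

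### 1.2 Preliminaries

**Notations.** We write $z_+=\max(z,0)$, $S(z)=1/(1+e^{-z})$ and $\ell(z,y)=\log(1+e^z)-yz$. A soft label $\hat y\in[0,1]$ is the probability assigned to class $+1$.

**Data and margin.** There are $n=2m$ unit vectors $x_i\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$. Each class $I_c=\{i:y_i=c\}$ has $m$ elements. The Gram matrix $G$ satisfies
$$\max_i\sum_{j\ne i}|G_{ij}|\le m^{-3/5}.\tag{1}$$
Independent uniform unit vectors satisfy (1) with high probability when $d\ge Cm^{16/5}\log m$. The margin of a classifier $f$ is
$$\operatorname{margin}(f)=\min_i\ \inf\{\|\Delta\|_2:\ y_if(x_i+\Delta)\le0\}.$$
It is at most half the distance between two oppositely labeled samples. This gives the last row of the table.

**Mixup.** A mixed point is $\lambda x_i+(1-\lambda)x_j$, where $i,j$ are independent and uniform and $\lambda$ has a law $\Lambda$ on $[0,1]$. An *endpoint labeling* gives it the label
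$$\rho(\lambda)\mathbf 1_{y_i=1}+(1-\rho(\lambda))\mathbf 1_{y_j=1}$$
for a measurable $\rho:[0,1]\to[0,1]$. The linear and logistic labelings studied by Sohn et al. are examples.

**Gradient descent.** For training dynamics we use the samples and their midpoints $x_{ij}=(x_i+x_j)/2$. The network is
$$f(x)=\frac1W\sum_{u=1}^{2W}\varepsilon_u\langle w_u,x\rangle_+,$$
where $W$ of the fixed output signs $\varepsilon_u$ equal $+1$ and the others equal $-1$. For constants $\omega\ge0$ and $\tau>0$, the objective is
$$\frac1n\sum_i\ell(f(x_i),\hat y(x_i))+\frac{\omega}{n^2}\sum_{i\ne j}\ell(f(x_{ij}),\hat y(x_{ij}))+\frac{\tau}{2nW}\sum_u\|w_u\|^2.\tag{2}$$
We initialize $w_u\sim\mathcal N(0,\sigma^2I_d)$ independently, use learning rate $\eta nW/\tau$, and take the ReLU derivative at zero to be zero. The *time* after $k$ steps is $t=k\eta$. We assume
$$m^{6/5}\le W\le m^{10},\qquad m^{-10}\le\eta\le m^{-6/5},\qquad m^{-1/20}\le\sigma\le1/\log m.\tag{3}$$

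**Networks of arbitrary width.** For global optima we optimize both layers. A network is a pair $\mu=(\mu_+,\mu_-)$ of finite measures on the unit sphere, and
$$f(x)=\int\langle w,x\rangle_+\,d\mu_+(w)-\int\langle w,x\rangle_+\,d\mu_-(w).$$
Its norm $\|\mu\|$ is the total mass. For a finite network, this is half the sum of the squared weights, minimized over rescalings of the neurons (Neyshabur et al., 2015; Bach, 2017).

## 2 Related works

**Mixup and relabeling.** Guo et al. (2019) introduced manifold intrusion. Zhang et al. (2021) related Taylor approximations of the mixup and adversarial losses, and Sohn et al. (2022) adapted their analysis to GenLabel. Chidambaram et al. (2022) studied when mixup fits the original data. Chidambaram et al. (2023) showed that midpoint mixup learns diverse features, and Oh and Yun (2023) proved a sample complexity benefit for linear models. Medina et al. (2026) study distillation on mixed points empirically. Our results concern the worst-case input margin of the trained nonlinear network.

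**Implicit bias and adversarial robustness.** Vardi et al. (2022) and Frei et al. (2023) proved that ReLU networks trained on nearly orthogonal points or clusters are non-robust. Li et al. (2025) traced this to feature averaging. Theorems 1 and 2 extend the phenomenon to mixup, and Theorem 1 uses the attack direction of Vardi et al.

The closest positive results change the model. Min and Vidal (2024, 2025) obtain robust classifiers for orthonormal clusters by using a polynomial activation. Li et al. obtain a robust radius of optimal order by training one output per cluster with cluster-level labels. We reach the optimal constant with an ordinary single-output ReLU network.

**Proof techniques.** We compare the iterates with a reference network, as Ji and Telgarsky (2020) do. The truncation in Lemma 2 is a discrete version of a standard argument for completely accretive operators (Bénilan and Crandall, 1991). Theorem 4 identifies the optimal neurons through a dual certificate, as in Morwani et al. (2024).

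## 3 Failure of mixup on nearly orthogonal data

We start with an example that has no manifold intrusion.

**Example 1.** Let the samples be orthonormal and put $\xi_i=\langle x,x_i\rangle$. The nearest sample to any mixed point is one of its endpoints. Consider the feature-averaging network
$$f(x)=\Big(\sum_{i\in I_+}\xi_i\Big)_+-\Big(\sum_{i\in I_-}\xi_i\Big)_+.$$
It is constant on every segment within a class, and it changes sign exactly at the middle of every segment between classes. Nevertheless, subtracting a class mean, whose norm is $m^{-1/2}$, moves every sample of that class to a point where $f=0$.

Training produces equally small margins.

**Theorem 1.** *Assume (1) and (3), and fix $\omega\ge0$ and $\tau>0$. Give each sample and each same-class midpoint the hard label of its class. Give the other midpoints arbitrary fixed labels in $[0,1]$. With probability $1-o(1)$ as $m\to\infty$, gradient descent on (2) satisfies*
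$$\operatorname{margin}(f)=O(m^{-1/2})\qquad\text{at every time }t\ge1.$$

Changing the mixing law or optimizing globally does not help.

**Theorem 2.** *Let the samples be orthonormal. For every $\Lambda$, every endpoint labeling and every $\tau>0$, each minimizer of the mixup cross-entropy plus $\tau\|\mu\|$ has margin at most $m^{-1/2}$.*

Both theorems include vanilla training. The robustness analysis of Sohn et al. keeps hard labels on same-class pairs, whereas their algorithm relabels all pairs. Theorem 1 shows that this distinction matters.

## 4 GenLabel on nearly orthogonal data

GenLabel uses the label $\hat y(x)=\hat p_+(x)/(\hat p_+(x)+\hat p_-(x))$, where $\hat p_c$ is fitted to class $c$. We consider two choices:
$$\hat p_c(x)\propto\sum_{i\in I_c}\exp\Big(-\frac{\|x-x_i\|^2}{2h^2}\Big),\tag{4}$$
$$\hat p_c(x)=\exp\Big(-\min_{i\in I_c}\frac{\|x-x_i\|^2}{2h^2}\Big).\tag{5}$$
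The first is a kernel density estimator with an isotropic kernel. The second is the distance-based proxy of Sohn et al. (Section 7.1), with squared distance and with the samples of a class as its manifold.

Both are less confident at a same-class midpoint than at its endpoints. The following network has the same property.

**Example 2.** Let the samples be orthonormal, and let $(s_i)_{i\in I_c}$ be pairwise independent fair signs. Put
$$g_c(x)=\mathbb E\Big|\sum_{i\in I_c}s_i\xi_i\Big|,\qquad f=g_+-g_-.$$
Then $g_c$ equals $1$ at each sample of class $c$, and $1/2$ at the midpoint of two such samples. Multiplying the sum by $s_i$ gives $g_c(x)\ge\xi_i$ for $i\in I_c$. Cauchy–Schwarz gives $g_c(x)\le\|\xi_{I_c}\|$. Hence
$$y_if(x_i+\Delta)\ge1-\sqrt2\,\|\Delta\|,$$
so $f$ has the maximum margin.

## 5 Analysis of GenLabel

We show that GenLabel leads training to networks like the one in Example 2. All proofs are in Appendix A.

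### 5.1 GenLabel leads gradient descent to the maximum margin

**Basic setting and notations.** For $\omega,\tau>0$, define
$$a(z)=\frac{S(-z/2)}{\tau},\qquad b(z)=\frac{\omega}{2\tau}\Big(S(z/4)-\frac12\Big).$$
Let $z_*>0$ be the unique solution of $z=a(z)/2-b(z)/4$. We require
$$1<\frac{a(z_*)}{b(z_*)}<\frac32.\tag{6}$$
For every $\omega>0$, this defines a nonempty open interval of $\tau$. Indeed, $a/b$ does not depend on $\tau$ and decreases from $\infty$ to $0$. Also, $z_*$ decreases continuously in $\tau$ and takes every positive value at which $a/b>1/2$. For $\omega=2$, the interval contains $[0.016,0.03]$.

**Mathematical results.**

**Theorem 3.** *Assume (1) and (3), and fix $\omega,\tau$ satisfying (6). Use GenLabel with the estimator (4), where $h^{-2}=\beta\log m$ for a fixed $\beta\in(1,4/3]$. With probability $1-o(1)$ as $m\to\infty$, gradient descent on (2) satisfies*
$$\operatorname{margin}(f)\ge\frac1{\sqrt2}-O(m^{-1/20})\qquad\text{at every time }t\ge2\log d.$$

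Thus $O(n^{6/5})$ neurons and $O(n^{6/5}\log d)$ steps suffice.

The mechanism is as follows. At initialization, each neuron is positive on a random half of the class that matches its output sign. The network soon becomes more confident at same-class midpoints than their labels allow. The resulting gradient preserves these random signs. It also makes the positive and negative preactivations equal in magnitude, because the ReLU at their midpoint has a kink exactly there. Meanwhile, the preactivations on the other class go to zero.

The guarantee extends to noisy test points.

**Corollary 1.** *In Theorem 3, suppose that $d/m\to\infty$. Fix $\alpha>0$ and $r<1/\sqrt2$. Draw $i$ uniformly, and draw a test point from $\mathcal N(x_i,\alpha^2I_d/d)$ with label $y_i$. On the event of Theorem 3, the robust test accuracy at radius $r$ is $1-o(1)$ at every time $t\ge2\log d$.*

### 5.2 Minimum-norm GenLabel networks have exactly the maximum margin

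The next result covers every sample size and every bandwidth. It corresponds to vanishing weight decay and includes all Beta mixing laws.

**Theorem 4.** *Let the samples be orthonormal, and let $1/2$ belong to the support of $\Lambda$. Use GenLabel with (5), for any $h>0$. The relabeled mixup cross-entropy has minimizers of least norm, and each of them has margin exactly $1/\sqrt2$.*

## 6 Discussions

The data in this paper are high-dimensional and nearly orthogonal. We make no claim about general datasets, including the low-dimensional ones in the experiments of Sohn et al. Our networks have two layers and no biases.

Theorem 3 uses midpoints, balanced classes, a fixed output layer and restricted ranges of bandwidth and weight decay. Its exponents are not optimized. Theorem 4 needs no tuning, but it assumes exact orthogonality and does not assert that gradient descent finds the global optimum. It remains open whether gradient descent reaches the maximum margin under a continuous mixing law.

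## 7 Conclusion

On nearly orthogonal data, generative relabeling raises the margin of a mixup-trained ReLU network from $O(n^{-1/2})$ to the best possible value, up to a vanishing error. Changing only the labels between classes cannot achieve this. The improvement requires lower confidence between samples of the same class.

## A Proof of mathematical results

### A.1 The gradient recursion

Constants depend only on $\omega,\tau,\beta$. Terms written $o(1)$ are uniform over neurons, samples and the steps under consideration. A prime denotes the next step. Put $\zeta=m^{-11/20}$, so that $\eta\le\zeta^2$ and $\zeta\sqrt m=m^{-1/20}$.

Define the preactivations, gates and residuals by
$$v_{ui}=\langle w_u,x_i\rangle,\qquad A_{ui}=\mathbf 1_{v_{ui}>0},\qquad A_{uij}=\mathbf 1_{v_{ui}+v_{uj}>0},$$
$$r_i=\frac{\hat y(x_i)-S(f(x_i))}{\tau},\qquad r_{ij}=\frac{\omega}{2\tau}\big(\hat y(x_{ij})-S(f(x_{ij}))\big).$$
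Differentiating (2) gives $w_u'=(1-\eta)w_u+\eta\varepsilon_u\sum_ig_{ui}x_i$, where
$$g_{ui}=r_iA_{ui}+\frac1m\sum_{j\ne i}r_{ij}A_{uij}.$$
Consequently,
$$v_{ui}'=(1-\eta)v_{ui}+\eta\varepsilon_ug_{ui}+\eta\varepsilon_u\sum_{j\ne i}G_{ij}g_{uj}.\tag{7}$$
Since $|g_{ui}|\le C$, the last term is $O(\eta\zeta)$. With probability $1-o(1)$,
$$\max_{u,i}|v_{ui}(0)|=O(\sigma\sqrt{\log m})=o(1).$$
We work on this event. All preactivations then remain bounded and change by $O(\eta)$ per step.

We call $J_u=I_{\varepsilon_u}$ the *own class* of neuron $u$. A *training point* is a sample or a midpoint.

### A.2 Proof of Theorem 1

Define
$$R=\frac1{nW}\sum_{u,i}\varepsilon_uy_iv_{ui},\qquad B=\frac1{nW}\sum_{u,i}|v_{ui}|,\qquad H=\frac1{nW}\sum_{u,i}A_{ui}.$$
The outputs are bounded, so $y_ir_i\ge c>0$. Moreover,
$$\sum_iy_ig_{ui}=\sum_iy_ir_iA_{ui}+\frac1m\sum_{i<j}(y_i+y_j)r_{ij}A_{uij}\ge c\sum_iA_{ui},$$
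because cross-class terms vanish and same-class terms are nonnegative. Since $A_{uij}\le A_{ui}+A_{uj}$, we also have $\sum_i|g_{ui}|\le C\sum_iA_{ui}$. By (1) and (7), after adjusting the constants,
$$R'\ge(1-\eta)R+c\eta H,\qquad B'\le(1-\eta)B+C\eta H.$$

With probability $1-o(1)$, we initially have $R=o(\sigma)$ and $B\le2\sigma$, and a constant fraction of the preactivations exceed $\sigma$. These remain positive for time $\Omega(\sigma)$, during which $H=\Omega(1)$. For a sufficiently large constant $K$, the two recursions therefore make $KR-B$ positive by time $1$. They keep it positive afterwards.

Put $\bar x=\frac1n\sum_iy_ix_i$, so $\|\bar x\|=O(m^{-1/2})$. Since $f(\bar x)-f(-\bar x)=R$, some $y\in\{\pm1\}$ satisfies $yf(y\bar x)\ge R/2$. Some $i\in I_{-y}$ has $\frac1W\sum_u|v_{ui}|\le2B$. The ReLU is homogeneous and $1$-Lipschitz, so
$$yf(x_i+4Ky\bar x)\ge2KR-2B>0.$$
This perturbation misclassifies $x_i$. ∎

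### A.3 Proof of Theorem 2

Use an orthonormal basis containing the samples. The objective is convex in $\mu$ and invariant under permutations of the coordinates in $I_+$. Averaging a minimizer over these permutations gives an invariant minimizer $\tilde\mu$. We claim that $\tilde\mu_+$-almost every $w$ is constant on $I_+$.

Let $w^{(l)}$ be obtained from $w$ by replacing every coordinate in $I_+$ by $w_l$. Replace each positive neuron by
$$\frac1m\sum_{l\in I_+}\langle w^{(l)},x\rangle_+.$$
The average of $\|w^{(l)}\|^2$ is $\|w\|^2$. Thus the norm of the network does not increase, and it decreases unless $|w_l|$ is constant on $I_+$ for almost every $w$.

By invariance, the output is unchanged on segments with at most one distinct positive endpoint. On a segment between distinct $i,j\in I_+$, it increases by
$$\int\big[\lambda(w_i)_++(1-\lambda)(w_j)_+-(\lambda w_i+(1-\lambda)w_j)_+\big]\,d\tilde\mu_+\ge0.$$
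The label there is $1$, so the loss does not increase. If $\Lambda((0,1))>0$, it decreases unless almost no $w$ has coordinates of both signs in $I_+$. If $\Lambda((0,1))=0$, negative coordinates in $I_+$ cannot occur, since setting them to zero preserves the loss and lowers the norm. This proves the claim.

The original $\mu_+$ is absolutely continuous with respect to $\tilde\mu_+$, so it has the same property. For $i\in I_+$, all positive neurons therefore vanish at $x_i-\frac1m\sum_{l\in I_+}x_l$. This point is at distance $m^{-1/2}$ from $x_i$ and has $f\le0$. ∎

### A.4 Lemmas used for proving Theorem 3

We first compute the labels. If $G=I$, the estimator (4) gives label $1/2$ to cross-class midpoints. At a sample and at a same-class midpoint, it gives the correct class the respective probabilities
$$\pi_1=\frac{m^\beta+m-1}{m^\beta+2m-1}=1-o(1),\qquad \pi_2=\frac{2m^{\beta/2}+m-2}{2m^{\beta/2}+2m-2}=\frac12+O(m^{-1/3}).\tag{8}$$
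Under (1), every label differs from these values by $O(m^{-3/5}\log m)=O(\zeta)$.

The first lemma describes an ideal neuron. Its preactivations are $p$ on half of its own class, $-q$ on the other half, and zero on the other class.

**Lemma 1.** *Assume (6). Put $a=S(-p/2)/\tau$ and $b=\frac{\omega}{2\tau}(S(p/2-q/4)-\frac12)$. The system*
$$\dot p=-p+a-\frac{b(1+\chi)}2,\qquad\dot q=-q+\frac{b\chi}2,\qquad p(0)=q(0)=0\tag{9}$$
*has a solution with $p,q$ continuous and $\chi\in[0,1]$, smooth on either side of a single switching time, such that:*

- *$p\ge q>0$ and $a\ge b\ge0$ for $t>0$;*
- *$\chi=1$ whenever $p>q$;*
- *$p$ and $q$ tend to $z_*$.*

*Proof.* Start with $\chi=1$. For small $t>0$ we have $p>q>0$ and $a>b>0$. While $p\ge q>0$, we have $b>0$ and $\dot q\ge-q$, so $q$ remains positive. At a first time with $a=b$ in this phase, we would have
$$\dot p=-p<0,\qquad \tfrac{d}{dt}(2p-q)=-(2p-q)-b/2<0.$$
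Then $a-b$ would have positive derivative, a contradiction. Hence $a>b$ up to and including the first meeting of $p$ and $q$ at a positive time.

Such a meeting occurs. For $\chi=1$, (9) is the gradient flow of the strongly convex function
$$U(p,q)=\frac{p^2+q^2}2+\frac2\tau\,\ell(p/2,1)+\frac\omega\tau\,\ell(p/2-q/4,1/2).$$
We have $\nabla U(z_*,z_*)=\kappa(1,-1)$, where $\kappa=3b(z_*)/4-a(z_*)/2>0$. By convexity, $U(p,q)\ge U(z_*,z_*)$ whenever $p\ge q$. Since $(z_*,z_*)$ is not the minimizer, the minimizer has $p<q$. The flow converges to it, so it reaches $p=q$ in finite time. At that time $\dot p-\dot q=a-3b/2\le0$.

From then on, let $p=q$ solve $\dot p=-p+a/2-b/4$, and put $\chi=a/b-1/2$. This solves (9) and converges monotonically to $z_*$. The ratio $a/b$ is monotone in $p$ and lies in $(1,3/2]$ at both ends of the path. It therefore stays in that interval, which gives $\chi\in[0,1]$. ∎

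The next lemma controls the discontinuous gates. Fix a neuron with own class $J$ and omit its index. A *reference* consists of:

- numbers $C\ge a\ge b\ge0$;
- a vector $\bar v$ that vanishes outside $J$;
- symmetric gates $\bar A_{ij}\in[0,1]$ for distinct $i,j\in J$, equal to $1$ if $\bar v_i+\bar v_j>0$ and to $0$ if $\bar v_i+\bar v_j<0$.

Put $\delta=v-\bar v$ and
$$\psi_i=\begin{cases}-\dfrac bm\displaystyle\sum_{j\in J,\,j\ne i}(A_{ij}-\bar A_{ij}),&i\in J,\\[3mm]-aA_i+\dfrac bm\displaystyle\sum_{j\notin J,\,j\ne i}A_{ij},&i\notin J.\end{cases}$$

**Lemma 2.** *(a) For every odd nondecreasing function $\phi$, we have $\sum_i\phi(\delta_i)\psi_i\le0$.*

*(b) Suppose that, for a possibly varying reference,*
$$\delta'=(1-\eta)\delta+\eta\psi+\eta\nu.\tag{10}$$
*Let $E\ge\|\delta\|_\infty$ at the first step, and let $E'\ge(1-\eta)E+\eta\|\nu\|_\infty$ at each step. Then $\|\delta\|_\infty\le E+C\sqrt{\eta m}$ at every step.*

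*Proof.* (a) For $i,j\in J$, if $A_{ij}>\bar A_{ij}$ then $\delta_i+\delta_j\ge0$, and if $A_{ij}<\bar A_{ij}$ then $\delta_i+\delta_j\le0$. Hence
$$(\phi(\delta_i)+\phi(\delta_j))(A_{ij}-\bar A_{ij})\ge0.\tag{11}$$
Summing over pairs handles $J$. For $i\notin J$ we have $\delta_i=v_i$. If $v_i>0$ then $\psi_i\le b-a\le0$, and otherwise $\psi_i\ge0$.

(b) Let $\delta^{\rm out}$ be $\delta$ minus its projection onto $[-E,E]^n$. Its coordinates are an odd nondecreasing function of those of $\delta$. The vector $(1-\eta)(\delta-\delta^{\rm out})+\eta\nu$ lies in $[-E',E']^n$. By (a),
$$\|(\delta^{\rm out})'\|^2\le\|(1-\eta)\delta^{\rm out}+\eta\psi\|^2\le(1-\eta)\|\delta^{\rm out}\|^2+C\eta^2m.$$
Initially $\delta^{\rm out}=0$, so $\|\delta^{\rm out}\|^2\le C\eta m$ at every step. ∎

The last lemma shows that the random initial signs survive the start of training. Let $t_1$ be $m^{-3/10}$, rounded to a multiple of $\eta$. Define $s_{ui}=2A_{ui}(t_1)-1$ for $i\in J_u$, and $s_{ui}=0$ otherwise. Write $\operatorname{avg}_c$ for the average over the $W$ neurons with $\varepsilon_u=c$.

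**Lemma 3.** *There is a constant $t_0>0$ such that the following hold with probability $1-o(1)$.*

*(a) For any one, two or three distinct indices in $I_c$, the product of the corresponding $s_{ui}$ has $\operatorname{avg}_c$ equal to $O(\zeta)$.*

*(b) Every neuron satisfies $\bar s_u:=\frac1m\sum_is_{ui}=O(m^{-1/4})$.*

*(c) For all $\xi\in\mathbb R^n$, we have $\operatorname{avg}_c\langle s_u,\xi\rangle^2\le(1+O(m^{-1/20}))\|\xi_{I_c}\|^2$.*

*(d) No gate $A_{ui}$ with $i\in J_u$ changes during $[t_1,t_0]$.*

*Proof.* **Few signs change before $t_1$.** At initialization, $f$ has mean zero at every training point. Gaussian concentration and a union bound show that all these values are $O(\zeta)$. Put $a_0=1/(2\tau)$. By (8) and the bounded speed of the preactivations, up to any time $t\le1$,
$$v_{ui}=O(t)+o(1),\qquad y_ir_i=a_0+O(t)+o(1),\qquad r_{ij}=O(t+m^{-1/3}).\tag{12}$$
For small $t_0$, a positive own-class coordinate therefore increases at rate at least $a_0/2$ until $t_0$. A nonpositive one has $A_{ui}=0$, so it can become positive by $t_1$ only if $|v_{ui}(0)|\le Ct_1^2$. Call the pairs $(u,i)$ satisfying this inequality *exceptional*.

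Since $G\succeq(1-m^{-3/5})I$, we can write
$$v_u(0)/\sigma=\sqrt{1-m^{-3/5}}\,Y_u+\tilde Y_u.$$
Here $Y_u$ is standard Gaussian, and $\tilde Y_u$ is an independent centered Gaussian with coordinate variances $m^{-3/5}$. Conditionally on all $\tilde Y_u$, pairs are exceptional independently, each with probability $O(t_1^2/\sigma)=O(\zeta)$. By Chernoff's bound, there are $O(\zeta m)$ exceptional pairs per neuron and $O(\zeta W)$ per sample.

Sign changes before $t_1$ thus affect (a) and (b) by $O(\zeta)$. By the Schur test, they change each $W\times m$ sign matrix by $O(\zeta\sqrt{mW})$ in operator norm. It suffices to prove (a)–(c) for the initial signs.

**The initial signs.** Products of one or three signs have mean zero. Products of two have mean $\frac2\pi\arcsin G_{ij}$. Hoeffding's inequality gives (a).

With probability $1-o(1)$, all coordinates of all $\tilde Y_u$ are $O(m^{-3/10}\sqrt{\log m})$. Another Chernoff bound shows that each $v_u(0)$ differs in sign from $Y_u$ in $O(m^{7/10}\sqrt{\log m})$ places. The signs of $Y_u$ are independent and fair, so (b) follows.

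For (c), the second-moment matrix of the signs has norm between $1$ and $1+m^{-3/5}$. We use the matrix Chernoff bound (Tropp, 2012). It states that if independent positive semidefinite $m\times m$ matrices have norms at most $m$, and their expected sum has norm $M$, then their sum has norm above $(1+\epsilon)M$ with probability at most $m\exp(-\epsilon^2M/(3m))$, for $0<\epsilon\le1$. Apply this to the outer products of the sign vectors, with $M\ge W$ and $\epsilon=m^{-1/20}$.

**No further sign changes.** Suppose that (d) holds up to $t\in[t_1,t_0]$. By (12), every update so far has the form
$$v_{ui}'=v_{ui}+\eta\big(\varepsilon_uy_ia_0A_{ui}+O(t)+o(1)\big).$$
Each nonexceptional coordinate is consequently within $O(t^2)+o(t)$ of
$$v^\circ_{ui}(t)=\begin{cases}v_{ui}(0),&v_{ui}(0)\le0,\\(v_{ui}(0)+\varepsilon_uy_ia_0t)_+,&v_{ui}(0)>0.\end{cases}$$
This is immediate until the coordinate first changes sign. Only other-class coordinates can do so. After that, both $v_{ui}$ and $v^\circ_{ui}$ are $O(t^2)+o(t)$, because positive values are pushed down and $\eta=o(t)$. Exceptional coordinates contribute an error of only $O(\zeta t)$ to each output.

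Up to $O(t^2)+o(t)$, the output $f(x_{ij})$ therefore equals
$$\frac1{2W}\sum_u\varepsilon_u\big[(v^\circ_{ui}+v^\circ_{uj})_+-(v_{ui}(0)+v_{uj}(0))_+\big].$$
The summands are independent and $O(t)$. By Hoeffding's inequality, this expression is within $o(t)$ of its mean, simultaneously for the polynomially many pairs and steps.

For a cross-class pair the mean is zero, since $(v_{ui}(0),v_{uj}(0))$ is exchangeable. For a same-class pair, every summand multiplied by $y_i$ is nonnegative. It equals $2a_0t$ when $i,j\in J_u$ and both initial values are positive, which has probability $1/4+o(1)$ for each such neuron. After reducing $t_0$, we obtain a constant $c_1>0$ such that
$$-y_ir_{ij}\ge c_1t\quad(y_i=y_j),\qquad r_{ij}=O(t^2)+o(t)\quad(y_i\ne y_j).$$

A nonpositive own-class coordinate can change sign in the next step only if $v_{ui}\ge-C\eta$. In that case $A_{uij}=1$ for all initially positive $j\in J_u$, since these have $v_{uj}\ge a_0t/2$. There are at least $m/3$ such indices. Hence
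$$\varepsilon_ug_{ui}+O(\zeta)\le-c_1t/3+O(t^2)+o(t)<0$$
for small $t_0$. By (7), the coordinate remains nonpositive. This completes the induction. ∎

### A.5 Proof of Theorem 3 and Corollary 1

We work on the event of Lemma 3. Below, $\|\delta\|_\infty$ is the maximum over all neurons and samples. We write $\bar f$ for the outputs at training points computed from the reference preactivations.

**Step 1: follow the ideal neuron for a bounded time.** Use Lemma 1 as the reference. Set $\bar v_{ui}$ equal to $p(t)$, $-q(t)$ or $0$, according as $s_{ui}$ is $1$, $-1$ or $0$. Set $\bar A_{uij}$ equal to $1$, $\chi(t)$ or $0$, according as two, one or none of $s_{ui},s_{uj}$ are positive. Lemma 3(a) gives
$$y_i\bar f(x_i)=p/2+O(\zeta),\qquad y_i\bar f(x_{ij})=(p/2-q/4)\mathbf 1_{y_i=y_j}+O(\zeta).$$
By (8), the residuals differ by $O(\|\delta\|_\infty)+o(1)$ from
$$\bar r_i=y_ia,\qquad\bar r_{ij}=-y_ib\,\mathbf 1_{y_i=y_j}.\tag{13}$$

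Compare (7) with (9), using Lemma 3(b). As long as the own-class signs agree with $s_u$, recursion (10) holds with
$$\|\nu\|_\infty\le C\|\delta\|_\infty+o(1).$$
The single step containing the switching time has $\|\nu\|_\infty=O(1)$, which adds only $O(\eta)$ to $E$.

At time $t_1$ we have $\|\delta\|_\infty=o(1)$. Since $\eta m=o(1)$, Lemma 2(b) and Gronwall's inequality give $\|\delta\|_\infty=o(1)$ on $[t_1,T]$ for every fixed $T$. The required signs hold until $t_0$ by Lemma 3(d). They then hold by induction, because $p,q$ are bounded away from zero on $[t_0,T]$.

**Step 2: construct a more accurate stationary reference.** From now on, let $z,a,b$ be the unique solution of
$$a=\frac{\pi_1-S(z/2)}\tau,\qquad b=\frac\omega{2\tau}(S(z/4)-\pi_2),\qquad z=\frac a2-\frac b4.$$
These tend to $z_*,a(z_*),b(z_*)$. Let $k_u=m(1+\bar s_u)/2$ be the number of positive signs of neuron $u$, and put
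$$\chi_u=\frac ab-\frac{k_u-1}m,\qquad z_u=\frac{k_u}m\,b\chi_u,\qquad\bar v_u=z_us_u.$$
By (6) and Lemma 3(b), $\chi_u\in(0,1)$ for large $m$. Use the gates of Step 1 with $\chi_u$ in place of $\chi$. Direct substitution gives
$$\bar v_{ui}=a\mathbf 1_{s_{ui}=1}-\frac bm\sum_{j\in J_u,\,j\ne i}\bar A_{uij}\qquad(i\in J_u).\tag{14}$$
Expanding $z_u$ gives
$$z_u=z+\frac{a-b}2\bar s_u-\frac b4\bar s_u^2+O(1/m).\tag{15}$$
By Lemma 3(a), the averages of $\bar s_u$, $\bar s_u^2$, $\bar s_us_{ui}$ and $\bar s_us_{ui}s_{uj}$ are $O(\zeta)$. Therefore
$$y_i\bar f(x_i)=z/2+O(\zeta),\qquad y_i\bar f(x_{ij})=(z/4)\mathbf 1_{y_i=y_j}+O(\zeta).$$
Define $\bar r$ by (13) with the new $a,b$. Since $S$ is increasing and Lipschitz, at every training point
$$(r-\bar r)(f-\bar f)\le C\zeta|f-\bar f|,\qquad|r-\bar r|\le C(|f-\bar f|+\zeta).\tag{16}$$

**Step 3: converge to this reference and stay near it.** Fix a small constant $\theta>0$. By Step 1 and Lemma 1, there is a constant time $T$ at which $\|\delta\|_\infty\le\theta$ for the new reference.

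Consider the subsequent steps for as long as $\|\delta\|_\infty\le z/4$. The own-class signs then agree with $s_u$. By (7) and (14), recursion (10) holds with
$$\nu_{ui}=\varepsilon_u\Big[(r_i-\bar r_i)A_{ui}+\frac1m\sum_{j\ne i}(r_{ij}-\bar r_{ij})A_{uij}\Big]+O(\zeta).$$
Put
$$D_i^2=\frac1W\sum_u\delta_{ui}^2,\qquad D^2=\frac1n\sum_iD_i^2,\qquad Z_{ij}=\frac1W\sum_u\varepsilon_uA_{uij}\delta_{ui}.$$

At each training point, a reference preactivation is either zero or has magnitude at least $z_u/2>z/4$. In both cases, multiplying it by the actual gate gives its positive part. This yields the exact identities
$$\frac1W\sum_u\varepsilon_uA_{ui}\delta_{ui}=(f-\bar f)(x_i),\qquad Z_{ij}+Z_{ji}=2(f-\bar f)(x_{ij}).\tag{17}$$
Both $|(f-\bar f)(x_i)|$ and $|Z_{ij}|$ are at most $\sqrt2D_i$. We also obtain
$$\frac1W\sum_u\delta_{ui}\nu_{ui}=(r_i-\bar r_i)(f-\bar f)(x_i)+\frac1m\sum_{j\ne i}(r_{ij}-\bar r_{ij})Z_{ij}+O(\zeta D_i).\tag{18}$$

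Average (18) over $i$ and symmetrize the double sum. By (16) and (17), the result is at most $C\zeta D$. Squaring (10), applying Lemma 2(a) and using $\eta\le\zeta^2$ gives
$$(D')^2\le(1-\eta)^2D^2+C\eta\zeta D+C\eta^2\le(1-\eta)D^2+C\eta\zeta^2.\tag{19}$$

We also need a bound for each sample. Substituting $Z_{ij}=2(f-\bar f)(x_{ij})-Z_{ji}$ shows that (18) is at most $C(\zeta+D)$. For $i\in J_u$, (11) gives $\delta_{ui}\psi_{ui}\le\frac bm\sum_j|\delta_{uj}|$. For $i\notin J_u$, we have $\delta_{ui}\psi_{ui}\le0$. Hence
$$(D_i')^2\le(1-\eta)D_i^2+C\eta(D+\zeta).\tag{20}$$

For large $m$, (19) gives $D\le C\theta$, and then (20) gives $D_i\le C\sqrt\theta$ for every $i$. By (16), $\|\nu\|_\infty\le C\sqrt\theta$. Lemma 2(b) now gives $\|\delta\|_\infty\le C\sqrt\theta$ at the next step. These constants do not depend on $\theta$ or $T$. Choosing $\theta$ so that $C\sqrt\theta<z/4$ closes the induction for all time. In particular, (19) yields
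$$D^2\le Ce^{-(t-T)}+C\zeta^2\qquad(t\ge T).$$

**Step 4: bound the margin.** By (1), $G$ is invertible, so $d\ge n$. For $t\ge2\log d$, we thus have $D=O(\zeta)$ and $\frac1W\sum_u\|\delta_u\|=O(m^{-1/20})$.

Let $X$ have columns $x_i$. For an input $x$, put $\xi=G^{-1}X^\top x$. Then
$$\langle w_u,x\rangle=\langle v_u,\xi\rangle+\langle w_u^\perp,x\rangle,$$
where $w_u^\perp$ is the component orthogonal to the samples. This component is multiplied by $1-\eta$ at each step. With probability $1-o(1)$, its average norm is therefore at most $e^{-t}\sqrt d\le d^{-3/2}$.

By (15) and Lemma 3(b), $z_u=z+O(m^{-1/4})$. Together with Lemma 3(c), this gives, uniformly over inputs of bounded norm,
$$f(x)=z\big(\operatorname{avg}_+\langle s_u,\xi\rangle_+-\operatorname{avg}_-\langle s_u,\xi\rangle_+\big)+O(m^{-1/20}).$$

Let $c=y_i$. Lemma 3(a) and (c), with $\zeta\|\xi\|_1=O(m^{-1/20})$, imply
$$\operatorname{avg}_c\langle s_u,\xi\rangle_+\ge\operatorname{avg}_c\frac{1+s_{ui}}2\langle s_u,\xi\rangle=\frac{\xi_i}2+O(m^{-1/20}),$$
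$$\operatorname{avg}_{-c}\langle s_u,\xi\rangle_+=\frac12\operatorname{avg}_{-c}\big(|\langle s_u,\xi\rangle|+\langle s_u,\xi\rangle\big)\le\frac{\|\xi_{I_{-c}}\|}2+O(m^{-1/20}).$$

Take $x=x_i+\Delta$, and let $\Pi$ be the orthogonal projection onto the span of the samples. Then $\xi$ is the $i$th standard basis vector plus a vector of norm at most $(1+O(\zeta))\|\Pi\Delta\|$. Hence, for bounded $\Delta$,
$$\frac2z\,y_if(x_i+\Delta)\ge1-\sqrt2\,\|\Pi\Delta\|-O(m^{-1/20}).\tag{21}$$
This proves Theorem 3.

In Corollary 1, with probability $1-o(1)$ the noise has bounded norm and its projection has norm $o(1)$. Apply (21) to the sum of the noise and the adversarial perturbation. ∎

### A.6 Proof of Theorem 4

Put $\xi_i=\langle x,x_i\rangle$. The label is $S(F(x)/h^2)$, where
$$F(x)=\max_{i\in I_+}\xi_i-\max_{i\in I_-}\xi_i.$$
The function $\ell(\cdot,S(z))$ is uniquely minimized at $z$. Step 1 below constructs a network equal to $F$ on all segments between samples. Thus the minimizers of the loss are exactly the networks equal to $F/h^2$ at almost every mixed point. By continuity and the assumption on $\Lambda$, they satisfy this equality at all samples and midpoints. Rescaling the output lets us assume $h=1$.

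**Step 1: construct a minimizer.** Let $N$ be the smallest even integer greater than $m$, and put
$$Q=\Big\lfloor\frac{(m+1)^2}4\Big\rfloor,\qquad\kappa=\frac{m(m+1)}{2Q}=\frac{2(N-1)}N<2.$$
Draw a uniform vector of $N$ signs with sum zero, conditioned on its last sign being $-1$. Let $s$ consist of its first $m$ entries, indexed by $I_c$. For $i\ne j$,
$$\mathbb P(s_i=1)=1/\kappa,\qquad\mathbb P(s_j=1\mid s_i=1)=1/2.$$

The function $g_c(x)=\kappa\,\mathbb E\langle s,\xi_{I_c}\rangle_+$ equals $1$ at each sample of class $c$. On a segment between two such samples it equals
$$\tfrac12+\tfrac12|2\lambda-1|=\max(\lambda,1-\lambda).$$
It is homogeneous and ignores the coordinates of the other class. Therefore $g_+-g_-=F$ on all segments. This network has norm $2\kappa\sqrt m$.

**Step 2: identify all minimizers of least norm.** Define the linear functional
$$\Phi_c(g)=\sum_{i\in I_c}g(x_i)+\sum_{i<j,\ i,j\in I_c}\big(g(x_i)+g(x_j)-2g(x_{ij})\big).$$
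For a neuron $g=\langle w,\cdot\rangle_+$, put $w_i=\langle w,x_i\rangle$. Each term of the second sum is $\min(|w_i|,|w_j|)$ if $w_iw_j<0$, and zero otherwise.

Let $k_+(r)$ and $k_-(r)$ count the indices in $I_c$ with $w_i>r$ and $w_i<-r$, respectively. Then
$$0\le\Phi_c(g)=\int_0^\infty k_+(r)(k_-(r)+1)\,dr\le\frac Qm\sum_{i\in I_c}|w_i|\le\frac Q{\sqrt m}\|w\|.\tag{22}$$
For the middle inequality, put $k=k_++k_-\le m$ and use
$$k_+(k_-+1)\le\Big\lfloor\frac{(k+1)^2}4\Big\rfloor=\sum_{l=1}^k\Big\lceil\frac l2\Big\rceil\le\frac kmQ.$$

Every minimizer of the loss has $\Phi_+(f)=-\Phi_-(f)=m(m+1)/2$. By (22),
$$m(m+1)=\Phi_+(f)-\Phi_-(f)\le\frac Q{\sqrt m}\|\mu\|.$$
Thus the network of Step 1 has least norm. For any other minimizer of least norm, almost every neuron in $\mu_c$ attains the upper bound in (22). Its weight vector is then supported on $I_c$, with coordinates of equal magnitude. Consequently $f=g_+-g_-$, where
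$$g_c(x)=\sum_{s\in\{\pm1\}^{I_c}}\gamma_s\langle s,\xi_{I_c}\rangle_+,\qquad\gamma_s\ge0.$$
Each sign vector that occurs has $\Phi_c$-value $Q$, so $\sum_s\gamma_s=\kappa$.

**Step 3: compute the margin.** The values at samples and same-class midpoints give
$$\sum_{s:\,s_i=1}\gamma_s=1,\qquad\sum_{s:\,s_i=s_j=1}\gamma_s=\frac12\quad(i\ne j).$$
Add mass $2-\kappa$ to the all-negative vector and divide all masses by $2$. The result is a probability distribution under which the signs are fair and pairwise independent. Taking expectations under it, for $i\in I_c$,
$$\xi_i=\mathbb E\big[(1+s_i)\langle s,\xi_{I_c}\rangle\big]\le g_c(x)\le2\,\mathbb E\langle s,\xi_{I_c}\rangle_+=\mathbb E|\langle s,\xi_{I_c}\rangle|\le\|\xi_{I_c}\|.$$
The first inequality uses the fact that the added vector has $1+s_i=0$.

As in Example 2, $y_if(x_i+\Delta)\ge1-\sqrt2\|\Delta\|$. The margin is therefore at least $1/\sqrt2$, and no classifier has a larger one. ∎
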